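\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand\C{\mathbb C}
\newcommand\R{\mathbb R}
\newcommand\T{\mathbb T}
\newcommand\E{\mathbb E}
\newcommand\mn{{\mathbb M}_n}
\newcommand\un{{\mathcal U}(n)}
\newcommand\com{{\mathfrak C}^d_n}
\newcommand\pc{{\mathfrak P}^d_n}
\newcommand\orb{{\mathcal O}}
\newcommand\her{{\mathcal H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blk}{blk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Random diagonalizable commuting $d$-tuples are asymptotically square-zero for large $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

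\begin{document}
\maketitle

\begin{abstract}
We study McCarthy's Gaussian measure on commuting $d$-tuples of non-Hermitian $n$-by-$n$ matrices. On the component of diagonalizable tuples we find the limiting eigenvalue distribution for every $d\ge d_0$, where $d_0$ is a large absolute constant. After scaling by $1/\sqrt n$, all products $X^rX^s$ tend to zero in normalized Hilbert--Schmidt norm, the joint eigenvalues concentrate at the origin, and $\sum_r X^r(X^r)^*$ has an explicit limiting law that does not depend on $d$. The proof goes through the degree of this component, which is $\pi^{n^2+o(n^2)}$ for $d\geq d_0$. The range $2\le d<d_0$ remains open. On the whole commuting variety, the eigenvalues concentrate at the origin for every $d\ge3$. We also answer two further questions of McCarthy. For each fixed $d$, a random commuting tuple satisfies von Neumann's inequality up to a constant with probability tending to one, and a random nilpotent matrix converges in $*$-moments to a circular operator.
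\end{abstract}

\section{Introduction}

\subsection{Overview}

McCarthy \cite{McC} proposed choosing a commuting $d$-tuple of matrices at random by weighting Hausdorff measure on the commuting variety with a Gaussian. For Hermitian tuples he found the limiting distribution of the joint eigenvalues. Once $d\ge4$, it is uniform on a sphere whose radius is independent of $d$. (Hermitian commuting models also occur in physics; see \cite{FO}.) For non-Hermitian tuples he computed the eigenvalue density when $n=2$, and observed that the eigenvalues attract each other if $d\ge 3$. The limit $n\to\infty$ was left open, and we know of no later work that finds it, on the diagonalizable tuples, for any $d\ge2$.

We find the limit for all large $d$. It resembles neither the circular law nor the Hermitian answer. Almost surely the tuple has a basis of joint eigenvectors. Nevertheless, with high probability there is an orthonormal basis in which, up to a small relative error,
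\[
X^r\approx\begin{pmatrix}0&*\\0&0\end{pmatrix},\qquad 1\le r\le d,
\]
with blocks of size about $n/2$. The stabilization in $d$ that occurs in the Hermitian case reappears, now for the singular values of the row $(X^1\ \cdots\ X^d)$.

\subsection{Which commuting tuples?}

By a {\em cone} we mean a complex algebraic subset of $\C^p$ that is invariant under scalar multiplication. Dimensions are complex. The space $\mn^d$ of $d$-tuples $X=(X^1,\dots,X^d)$ of $n$-by-$n$ matrices carries the Frobenius norm $\|X\|_F$, and $\|X\|=\max_r\|X^r\|$ is the largest operator norm.

\begin{definition}\label{def}
A random element of a cone $V$ of dimension $k$ is a random variable whose law is proportional to $e^{-|x|^2}dx$, where $dx$ is $2k$-dimensional Hausdorff measure on $V$.
\end{definition}

This is the Gaussian model of \cite{McC} with $\gamma=1$; other values of $\gamma$ just rescale it. Only the components of top dimension carry mass, and we discard the others without comment.

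Let $\com$ be the cone of all commuting $d$-tuples. Let $\pc$ be its {\em principal component}, the closure of the simultaneously diagonalizable tuples. It is irreducible, of dimension
\[
N=m+dn,\qquad m:=n^2-n .
\]
The two cones agree for $d\le2$. For $d\ge3$ and large $n$, $\com$ has larger dimension \cite{Gur}, so there are two different ensembles. McCarthy singles out $\pc$ as the one to use for studying eigenvalues, and it is our main concern.

\subsection{Why should the degree determine the limit?}

The normalizing constant in Definition \ref{def} is $\pi^k\deg V$. For a variety that is not a cone, the same integral is at most $\pi^k$ times the degree. Now bend $\pc$ into the graph of a small multiple of $X\mapsto X^rX^s$. If this product is typically of its natural size, the Gaussian integral grows by a factor $e^{cn^2}$, and so must the degree.

On the other hand, $X^r$ and $X^rX^s$ are both linear combinations of the spectral idempotents of $X$. So the degree of the variety of idempotents gives a ceiling for the degrees of $\pc$ and of the graph. The main work is to show that for large $d$ the degree of $\pc$ is already at this ceiling, up to a factor $e^{o(n^2)}$. We do this by choosing eigenvalues for which the idempotents can be recovered from $X$ by minimizing a trace norm.

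\section{Main results}

Throughout, $d$ is fixed and $n\to\infty$. Constants may depend on $d$ unless they are called absolute.

\subsection{Main results: the principal component}

\begin{theorem}\label{thmA}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $X$ be a random element of $\pc$, with joint eigenvalues $\lambda_1,\dots,\lambda_n\in\C^d$.
\begin{enumerate}
\item[(i)] We have
\[
\E\sum_{r,s}\|X^rX^s\|_F^2\le Cn^{5/2},\qquad
\E\,\frac1n\sum_{j=1}^n\Big|\frac{\lambda_j}{\sqrt n}\Big|^4\le Cn^{-1/2}.
\]
In particular, the joint eigenvalue distribution of $X/\sqrt n$ tends to $\delta_0$, weakly in probability.
\item[(ii)] There is an orthogonal projection $E$, depending on $X$, such that $\frac1n\operatorname{rank}E\to\frac12$ in probability and
\[
\E\sum_r\|X^r-EX^r(1-E)\|_F^2\le Cn^{7/4}.
\]
\item[(iii)] The eigenvalue distribution of $\frac1n\sum_rX^r(X^r)^*$ tends, weakly in probability, to
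\[
\frac12\,\delta_0+\frac1{2\pi^2}\arccosh\Big(\frac{2\pi}x\Big)\,1_{(0,2\pi)}(x)\,dx .
\]
\end{enumerate}
\end{theorem}

For comparison, $\E\|X\|_F^2=N\sim n^2$, and when $d=1$ the first expectation in (i) is asymptotic to $n^3$.

\begin{theorem}\label{thmB}
For every $d\ge d_0$, $\ \displaystyle\lim_{n\to\infty}(\deg\pc)^{1/n^2}=\pi$.
\end{theorem}

The degree of the variety of commuting pairs has been much studied \cite{KZ,GZ}. By B\'ezout's inequality it is at most $2^{n^2}$, so Theorem \ref{thmB} fails for $d=2$. The value of $d_0$ that our proof gives is large, and we have not tried to reduce it. We do not determine the limit on $\pc$ for $2\le d<d_0$. In particular, the question about pairs in \cite[Question 1.8]{McC} remains open.

\subsection{Main results: small $d$ and other cones}

\begin{theorem}\label{thmC}
Let $d\ge3$ and let $X$ be a random element of $\com$. Then the joint eigenvalue distribution of $X/\sqrt n$ tends to $\delta_0$, weakly in probability.
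\end{theorem}

For $d\ge7$ this can be read off from the description of the largest components of $\com$ by Levy, Ngo and \v Sivic \cite{LNS}. Our proof does not need to identify those components.

The next two theorems answer Questions 1.10 and 1.13 of \cite{McC}.

\begin{theorem}\label{thmD}
For each $d\ge1$ there is a constant $C_d$ such that a random element $X$ of $\com$, or of $\pc$, satisfies the following with probability tending to $1$. For every polynomial $f$ in $d$ variables,
\[
\|f(X/\|X\|)\|\le C_d\sup_{z\in\mathbb D^d}|f(z)| .
\]
\end{theorem}

\begin{theorem}\label{thmE}
Let $X_n$ be a random element of the cone of nilpotent $n$-by-$n$ matrices. Then $X_n/\sqrt n$ converges almost surely in $*$-moments to a circular operator of variance $1$.
\end{theorem}

Strictly upper triangular Gaussian matrices have a different limit, the quasinilpotent DT-operator \cite{DH}.

\section{Known results}

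\subsection{Degree and volume}

Let $Y\subset\C^p$ be an algebraic set of pure dimension $k$. The polynomials of degree at most $l$ restrict to a space of functions on $Y$ of dimension $(\deg Y+o(1))\,l^k/k!$. B\'ezout's inequality says that the degrees of the irreducible components of $Y\cap\{f_1=\dots=f_j=0\}$ add up to at most $\deg Y\prod\deg f_i$ \cite[Example 12.3.1]{Ful}.

The following three facts come from the theory of positive currents \cite[Chapter III]{Dem}. First, the volume of $Y\cap\{|x|<R\}$ is at most $\deg Y$ times that of a ball of radius $R$ in $\C^k$. Hence
\begin{equation}\label{area}
\pi^{-k}\int_Ye^{-|x|^2}dx\le\deg Y,\qquad\text{with equality if $Y$ is a cone.}
\end{equation}
Second, let $P_x$ be the orthogonal projection onto the tangent space at a smooth point $x$. Lelong's theorem that integration over $Y$ is a closed current says that
\begin{equation}\label{div}
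\int_Y\tr(P_x\,\partial\xi)\,dx=0,\qquad \partial\xi:=(\partial\xi_a/\partial x_b)_{a,b},
\end{equation}
for smooth $\xi:\C^p\to\C^p$ decaying rapidly together with its first derivatives. Third, with $dd^c=\frac i\pi\partial\bar\partial$, every complex norm $\phi$ on a linear space containing $Y$ satisfies
\begin{equation}\label{MA}
\deg Y=\lim_{R\to\infty}R^{-k}\int_{Y\cap\{\phi<R\}}(dd^c\phi)^k .
\end{equation}
Here $(dd^c\phi)^k$ is the Bedford--Taylor measure, which is positive and locally determined by $\phi|_Y$. To see \eqref{MA}, note that $Y/R$ converges as a current to a conical cycle of degree $\deg Y$. The limit is the Lelong number of this cycle with weight $\log\phi$, and Demailly's comparison theorem shows that it is the same for all norms.

We also need an equivariant form of \eqref{area}; see \cite{Ros,BP}. Let $V$ be an irreducible cone of dimension $k$, preserved by $e^{tA}$ for all $t$, where $A=\diag(a_1,\dots,a_p)$ and all $a_i>0$. Grade the coordinate ring $\C[V]$ by giving $x_i$ weight $a_i$. Then
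\begin{equation}\label{char}
\lim_{h\downarrow0}h^k\sum_we^{-hw}\dim\C[V]_w=\pi^{-k}\int_Ve^{-\langle Ax,x\rangle}dx .
\end{equation}
(Neither side changes along a Gr\"obner degeneration, the right side because of \eqref{div}. For a cycle made of coordinate subspaces the two sides are visibly equal.)

\subsection{The Ullman distribution}

Let $\her$ be the Euclidean space of Hermitian $n$-by-$n$ matrices. Put $\Delta(\xi)=\prod_{i<j}(\xi_i-\xi_j)$ and $\varpi_n=\prod_{k<n}k!$. The flag manifold $\un/\T^n$ has volume $(2\pi)^{m/2}/\varpi_n$. So, with $c_n=(2\pi)^{-m/2}/\varpi_n$, Weyl's integration formula gives
\begin{equation}\label{Zn}
Z_n:=c_n\int_{\her}e^{-\frac12\tr|M|}dM
=\varpi_n^{-2}\int_{\xi_1\ge\dots\ge\xi_n}\Delta(\xi)^2e^{-\frac12\sum|\xi_i|}d\xi .
\end{equation}
Under the probability measure defined by this integral, $\frac1n\sum\delta_{\xi_i/n}$ satisfies a large deviation principle with speed $n^2$. The rate function is good, and vanishes only at the Ullman distribution
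\[
\upsilon=\frac1{2\pi^2}\arccosh\Big(\frac{2\pi}{|x|}\Big)1_{|x|<2\pi}\,dx .
\]
Moreover, $n^{-2}\log\int_{\R^n}\Delta(x)^2e^{-n\sum|x_i|}dx\to\log\frac\pi2-\frac32$. For these facts see \cite[Proposition 5.3.4 and Theorem 5.4.3]{HP} or \cite[Section 3.1]{KPT}. Substituting $\xi=2nx$ and using $\log\varpi_n^2=n^2\log n-\frac32n^2+o(n^2)$, we get
\begin{equation}\label{pi}
Z_n^{1/n^2}\to\pi .
\end{equation}

\subsection{Other results}

We use standard facts on Gaussian matrices and determinantal processes \cite{AGZ}. Let $H$ be a GUE matrix with entries of variance $1$, and let $|b_{jk}|=|b_{kj}|$. The bound of Bandeira and van Handel \cite[Theorem 3.1]{BvH}, applied to the real and imaginary parts of the two triangular halves, gives
\begin{equation}\label{bvh}
\E\|(b_{jk}H_{jk})\|\le C\Big(\max_j\big(\textstyle\sum_k|b_{jk}|^2\big)^{1/2}+\displaystyle\max_{j,k}|b_{jk}|\sqrt{\log n}\Big),
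\end{equation}
with $C$ absolute. Berger's power inequality \cite{Pea} implies $\|T^j\|\le2w(T)^j$, where $w$ is the numerical radius.

\section{Gaussian measure on a cone}

Let $X$ be a random element of a cone $V\subset\C^p$. Let $G$ be an independent standard complex Gaussian vector in $\C^p$, and put $X_t=\sqrt t\,X+\sqrt{1-t}\,G$. For a real function $F$, let $L_F=(\partial^2F/\partial\bar x_a\partial x_b)$ be its complex Hessian. The next proposition rests on the observation that $P_X$ is a Stein kernel for $X$. The interpolation argument is the usual one for such kernels; compare \cite{LNP}.

\begin{proposition}\label{stein}
\begin{enumerate}
\item[(a)] If $f:\C^p\to\C^{p'}$ is a homogeneous polynomial map of degree $k$, with derivative $J$, then $\E\tr(JP_XJ^*)=k\,\E|f(X)|^2$.
\item[(b)] If $F$ is smooth, and $F$ and its derivatives grow polynomially, then
\[
\E F(G)-\E F(X_t)=\int_0^t\E\tr\big((1-P_X)L_F(X_s)\big)\,ds .
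\]
\item[(c)] If $F$ is convex and grows polynomially, then $\E F(X)\le\E F(G)$.
\end{enumerate}
\end{proposition}

\begin{proof}
As $V$ is a cone, $P_xx=x$. Applying \eqref{div} to $e^{-|x|^2}\xi$ therefore gives
\[
\E\langle\xi(X),X\rangle=\E\tr(P_X\,\partial\xi(X))
\]
whenever $\xi$ and its derivatives grow polynomially. Taking $\xi=J^*f$ proves (a). The same identity holds for $G$, with $1$ in place of $P_X$. With $\xi=(\partial F/\partial\bar x_a)_a$, we obtain
\[
\frac d{dt}\E F(X_t)=\re\E\Big\langle\xi(X_t),\frac X{\sqrt t}-\frac G{\sqrt{1-t}}\Big\rangle
=\E\tr\big((P_X-1)L_F(X_t)\big),
\]
which is (b). A smooth convex function has $L_F\ge0$, so (c) follows from (b) by mollifying.
\end{proof}

Suppose now that $V\subset\mn^d$. Then $G$ is a tuple of Ginibre matrices, whose norms concentrate at $2\sqrt n$ with Gaussian tails. Apply (c) to powers of $(\|x\|-\frac52\sqrt n)_+$, and then apply (a) to $\tr(x^r)^k$. For each fixed $k\ge1$, and uniformly in $V$, this gives
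\begin{equation}\label{bounds}
\E\big[\|X\|^k1_{\|X\|>3\sqrt n}\big]=O(e^{-cn}),\qquad
\E|\tr(X^r)^k|^2\le kn\,\E\|X\|^{2k-2}=O(n^k).
\end{equation}
Also, by homogeneity, $\|X\|_F^2$ has the Gamma distribution with shape $\dim V$.

\begin{proof}[Proof of Theorem \ref{thmE}]
Fix a word in $x$ and $x^*$. Let $g(x)$ be the normalized trace of this word at $x/\sqrt n$, minus its value for a circular operator. Then $\E|g(G)|^4=O(n^{-4})$. Both $|\nabla g|^2$ and the operator norm of the Hessian of $g$ are at most $Cn^{-2}(1+\|x\|/\sqrt n)^C$. So for $F=|g|^4$,
\[
\|L_F(x)\|\le Cn^{-2}|g(x)|^2(1+\|x\|/\sqrt n)^{C}.
\]
The nilpotent cone has codimension $n$, so $\tr(1-P_X)=n$. Let $a=\sup_t\E F(X_t)$. Part (b), Cauchy--Schwarz and \eqref{bounds} give $a\le Cn^{-4}+Cn^{-1}\sqrt a$. Thus $a=O(n^{-2})$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{The degree of the principal component}

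We shall prove the following estimate. Together with \eqref{pi}, it gives Theorem \ref{thmB}.

\begin{proposition}\label{degree}
For $t\ge0$ and $1\le r,s\le d$, let $\mathfrak G_t=\{(X,\sqrt t\,X^rX^s):X\in\pc\}$. Then
\[
\deg\mathfrak G_t\le(2N)^{dn}Z_n .
\]
In particular, taking $t=0$, the same bound holds for $\deg\pc$. There is an absolute constant $d_0$ such that, for $d\ge d_0$,
\[
\deg\pc\ge e^{-Cn^{3/2}}Z_n .
\]
\end{proposition}

\subsection{The variety of idempotents}

Let $\orb\subset\mn^n$ be the set of $n$-tuples $\Pi=(Ae_je_j^*A^{-1})_{j=1}^n$ with $A\in GL_n$. It is a smooth closed subvariety of dimension $m$. On $\mn^n$ we use the norm
\[
\psi(C_1,\dots,C_n)=\sum_j\|C_j\|_1,
\]
where $\|\cdot\|_1$ is the trace norm.

Write $v_j=Ae_j$ and $w_j=(A^{-1})^*e_j$, so that $\Pi_j=v_jw_j^*$. Call $A$ {\em balanced} if $|v_j|=|w_j|$ for all $j$. By rescaling columns, every $\Pi$ comes from a balanced $A$, which is unique up to right multiplication by $\T^n$. Take the polar decomposition $A=UQ$, and put
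\[
M=Q^2-Q^{-2},\qquad S=Q^2+Q^{-2}=\sqrt{M^2+4}.
\]
The map $Q\mapsto M$ is a diffeomorphism from the positive definite matrices onto $\her$. The Gram matrices of $(v_j)$ and $(w_j)$ are $\frac12(S+M)$ and $\frac12(S-M)$. So $A$ is balanced exactly when $M$ lies in the space $\her_0$ of Hermitian matrices with zero diagonal. This identifies $\orb$ with $(\un\times\her_0)/\T^n$, the cotangent bundle of the flag manifold. In these coordinates $\psi=\frac12\tr S$.

\begin{lemma}\label{volume}
Let $\Omega\subset\her_0$ be open, and invariant under positive dilations and under conjugation by $\T^n$. Then
\[
\lim_{R\to\infty}R^{-m}\int_{\{\Pi\in\orb\,:\,M\in\Omega,\ \psi<R\}}(dd^c\psi)^m
=Z(\Omega):=c_n\int_\Omega e^{-\frac12\tr|M|}dM .
\]
Consequently $\deg\orb=Z(\her_0)\le Z_n$.
\end{lemma}

\begin{proof}
Regard $\psi=\sum|v_j||w_j|$ as a smooth function on $GL_n$. It is at most $\Psi=\frac12(\|A\|_F^2+\|A^{-1}\|_F^2)$, with equality at balanced points. So $d\psi=d\Psi$, and hence $d^c\psi=d^c\Psi$, at those points. As $M$ commutes with $Q$,
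\[
\partial\Psi=\tfrac12\tr(MA^{-1}dA)=\tfrac12\tr(MU^*dU)+\tfrac12\tr(MQ^{-1}dQ).
\]
The first term is imaginary and the second is real. So on the balanced matrices
\[
d^c\psi=\tfrac1\pi\operatorname{Im}\partial\Psi=\tfrac1{2\pi i}\tr(MU^*dU).
\]
This is $\frac1{2\pi}$ times the tautological form of the cotangent bundle. Thus $(dd^c\psi)^m/m!$ is $(2\pi)^{-m}$ times Liouville measure, and integrating out the flag manifold leaves $c_n\,dM$. Since $0\le\psi-\frac12\tr|M|\le n$, the limit equals
\[
m!\,c_n\operatorname{vol}\{M\in\Omega:\tfrac12\tr|M|<1\}=Z(\Omega).
\]
Now \eqref{MA} gives $\deg\orb=Z(\her_0)$. Finally, $\tr|M+D|\le\tr|M|+\tr|D|$, and integrating over real diagonal $D$ gives $Z_n\ge4^nZ(\her_0)$.
\end{proof}

The map $(\lambda,\Pi)\mapsto X=\sum_j\lambda_j\Pi_j$ from $(\C^d)^n\times\orb$ to $\pc$ has dense image, and $X^rX^s=\sum_j\lambda_j^r\lambda_j^s\Pi_j$. So polynomials of degree at most $l$ on $\mathfrak G_t$ pull back injectively to polynomials of degree at most $2l$ in $\lambda$ and at most $l$ in $\Pi$. Comparing dimensions as $l\to\infty$, we get
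\[
\deg\mathfrak G_t\le2^{dn}\binom N{dn}\deg\orb\le(2N)^{dn}Z_n .
\]
This is the upper bound in Proposition \ref{degree}.

\subsection{Recovering the idempotents}

Let $q$ be an integer, to be chosen in Lemma \ref{good}, and let $d\ge d_0:=5q$. Split $\{1,\dots,n\}$ into $q$ groups of size at most $\lceil n/q\rceil$. Let $L=\lceil(n/q)^{1/3}\rceil$. Within each group, assign to the indices $j$ distinct points $p_j$ of the grid $\{\frac1L,\frac2L,\dots,1\}^3$. For $j$ in the $a$-th group, let $\lambda_j\in(\C^5)^q\oplus\C^{d-5q}$ be
\[
(1,\ p_j,\ |p_j|^2)\in\C\oplus\C^3\oplus\C
\]
in the $a$-th copy of $\C^5$, and zero elsewhere.

The $\lambda_j$ are distinct. So the linear map $\mathcal L(C)=\sum_j\lambda_jC_j$, from $\mn^n$ to $\mn^d$, carries $\orb$ isomorphically onto the variety $\orb_\lambda$ of commuting tuples with these eigenvalues. (Its inverse there is given by Lagrange interpolation.) Give the range of $\mathcal L$ the quotient norm
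\[
\phi(X)=\min\{\psi(C):\mathcal L(C)=X\}.
\]

Let $\blk(M)$ be the block diagonal part of $M$ with respect to the groups. For $s=1,2,3$, put
\[
K_s(M)_{jk}=\frac{(p_j-p_k)_s}{|p_j-p_k|^2}\,M_{jk}
\]
if $j\ne k$ are in the same group, and $K_s(M)_{jk}=0$ otherwise. Define
\[
\Omega=\Big\{M\in\her_0:\ 6\max_s\|K_s(M)\|<\text{the least eigenvalue of }\blk|M|\Big\}.
\]
This set satisfies the hypotheses of Lemma \ref{volume}. The next lemma is proved with a dual certificate, a device familiar from low-rank matrix recovery \cite{CR}.

\begin{lemma}\label{cert}
If $\Pi\in\orb$ has $M\in\Omega$, then $\phi(\mathcal L\Pi)=\psi(\Pi)$.
\end{lemma}

\begin{proof}
Let $\eta=\max_s\|K_s(M)\|$, and let $\sigma>6\eta$ be the least eigenvalue of $\blk|M|$. Fix one group. Until the last paragraph, all indices belong to it, and $M$, $S$, $K_s$ denote the corresponding diagonal blocks. The full matrices satisfy $S\ge|M|$, so the block $S$ satisfies $S\ge\sigma$.

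Let $R$ be the Hermitian matrix with zero diagonal and $R_{jk}=M_{jk}/|p_j-p_k|^2$. For $p\in[0,1]^3$, put
\[
D_s=\diag\big((p-p_j)_s\big),\qquad \delta=\sum_{s=1}^3D_s^2,\qquad
Y(p)=\tfrac12\Big(S+[\delta,R]-\tfrac\sigma3\,\delta\Big).
\]
Then $0\le\delta\le3$, and $[\delta,R]$ is skew-Hermitian. The identity
\[
|p_j-p_k|^2-|p-p_j|^2+|p-p_k|^2=2(p_j-p_k)\cdot(p-p_k),
\]
together with $M_{jj}=0$, shows that
\begin{equation}\label{key}
M-[\delta,R]=2\sum_sK_sD_s .
\end{equation}

Given vectors $x,y$, write $x=a+b$ and $y=a-b$, and let $\alpha=(a^*\delta a)^{1/2}$. By \eqref{key}, $|(M-[\delta,R])a|\le2\sqrt3\,\eta\alpha$. Therefore
\begin{align*}
\Big|\sum x_jv_j\Big|^2+\Big|\sum y_jw_j\Big|^2&-2\re x^*Y(p)y\\
&=\tfrac12x^*(S+M)x+\tfrac12y^*(S-M)y-2\re x^*Y(p)y\\
&=b^*\big(2S-\tfrac\sigma3\delta\big)b+\tfrac\sigma3\alpha^2+2\re b^*(M-[\delta,R])a\\
&\ge\sigma|b|^2+\tfrac\sigma3\alpha^2-4\sqrt3\,\eta\,\alpha|b|\ \ge\ 0 .
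\end{align*}
Rescaling $x$ and $y$ gives $|x^*Y(p)y|\le|\sum x_jv_j|\,|\sum y_jw_j|$. Let $B(p)\in\mn$ be the operator from the span of the $w_j$ to the span of the $v_j$, extended by zero on the orthogonal complement, with $v_j^*B(p)w_k=Y(p)_{jk}$. We have shown that $\|B(p)\|\le1$. Moreover,
\[
v_j^*B(p_j)w_j=\tfrac12S_{jj}=|v_j||w_j|=\|\Pi_j\|_1 .
\]

The function $B(p)$ is a linear combination, with matrix coefficients, of $1$, the coordinates of $p$, and $|p|^2$. Collecting these coefficients from all the groups, we get $B^1,\dots,B^d\in\mn$ such that each $B_j:=\sum_r\lambda_j^rB^r$ is a contraction with $\tr(B_j^*\Pi_j)=\|\Pi_j\|_1$. The $\lambda_j$ are real. So if $\mathcal L(C)=\mathcal L(\Pi)=X$, then
\[
\psi(C)\ge\re\sum_j\tr(B_j^*C_j)=\re\sum_r\tr\big((B^r)^*X^r\big)=\re\sum_j\tr(B_j^*\Pi_j)=\psi(\Pi).\qedhere
\]
\end{proof}

\subsection{The size of $\Omega$}

\begin{lemma}\label{good}
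If $q$ is a sufficiently large absolute constant, then $Z(\Omega)\ge e^{-Cn^{3/2}}Z_n$ for all large $n$.
\end{lemma}

\begin{proof}
In this proof constants are absolute, and $n$ is large in terms of $q$. Choose $M\in\her$ at random with density proportional to $e^{-\frac12\tr|M|}$.

{\em Step 1: the spectrum.} We claim that, with probability at least $0.9$,
\begin{equation}\label{spec}
\tr|M|\ge\tfrac32n^2,\qquad\|M\|\le20n,\qquad|\tr M|\le Cn^{3/2}.
\end{equation}
The first bound holds because $\frac12\tr|M|$ is Gamma distributed with shape $n^2$.

For the second, put the eigenvalues in random order. Conditional on the others, one eigenvalue has density proportional to $g(x)^2e^{-|x|/2}$, where $g$ is a polynomial of degree $n-1$. The inequalities of Chebyshev and Nikolskii give
\[
g(x)^2\le(2|x|/n)^{2n}\,n\int_{-n}^ng^2\qquad(|x|\ge n).
\]
So the probability that this eigenvalue lies outside $[-20n,20n]$ is at most
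\[
ne^{n/2}\int_{|x|>20n}(2|x|/n)^{2n}e^{-|x|/2}dx=O(e^{-n}).
\]

For the third, the eigenvalues form a determinantal process with a projection kernel. Hence $\operatorname{Var}\sum f(\xi_i)\le\E\sum f(\xi_i)^2$. Apply this to the odd function $f(x)=x1_{|x|\le20n}$.

{\em Step 2: comparison with the GUE.} Let $Y\in\her$ have trace zero, let $U$ be a Haar unitary, and let $F$ be a seminorm on $\her$. Then
\begin{equation}\label{major}
\E F(UYU^*)\le C\|Y\|\,n^{-1/2}\,\E F(H).
\end{equation}
This is a majorization argument of the kind used in \cite{ASY}. Let $\bar h_1\ge\dots\ge\bar h_n$ be the expected ordered eigenvalues of $H$. The partial sums $\bar h_1+\dots+\bar h_k$ are concave in $k$ and vanish at $k=0$ and $k=n$. By the semicircle law they are at least $cn^{3/2}$ at $k=\lfloor n/2\rfloor$. So they are at least $c\sqrt n\min(k,n-k)$. The corresponding sums for $Y$ are at most $\|Y\|\min(k,n-k)$. Thus the spectrum of $Y$ is a convex combination of permutations of $C\|Y\|n^{-1/2}\bar h$. Finally, $\E F(U\diag(\bar h)U^*)\le\E F(H)$ by Jensen's inequality. This proves \eqref{major}.

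{\em Step 3: the eigenvectors.} At most $26i^2$ grid points are at $\ell^\infty$ distance $i/L$ from a given one. So, within a group,
\[
\sum_{k\ne j}|p_j-p_k|^{-2}\le26L^3\le Cn/q,\qquad|p_j-p_k|^{-1}\le Cn^{1/3}.
\]
This is why the grid was taken three-dimensional. By \eqref{bvh}, both $\E\|K_s(H)\|$ and $\E\|\blk H\|$ are at most $C\sqrt{n/q}$. Also $\E\|\diag H\|\le C\sqrt{\log n}$ and $\E\tr|\diag H|\le n$.

Condition on a spectrum satisfying \eqref{spec}, and apply \eqref{major} to the trace-zero parts of $M$ and of $|M|$. Let $D=\diag M$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $\frac12$ on which \eqref{spec} holds and
\[
\max_s\|K_s(M)\|\le\frac{C_1n}{\sqrt q},\quad
\blk|M|\ge\Big(\frac32-\frac{C_1}{\sqrt q}\Big)n,\quad
\|D\|\le C_1\sqrt{n\log n},\quad\tr|D|\le C_1n^{3/2}.
\]
Fix $q>49C_1^2$, and let $M_0=M-D$. Then $K_s(M_0)=K_s(M)$, and on $\mathcal E$
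\[
\big\|\,|M_0|-|M|\,\big\|\le\|M_0^2-M^2\|^{1/2}=o(n).
\]
So on $\mathcal E$ we have $M_0\in\Omega$, $\|D\|\le n/2$ and $\tr|M|\ge\tr|M_0|-C_1n^{3/2}$. Integrating over $M_0$ and $D$ separately gives $\frac12Z_n\le n^ne^{C_1n^{3/2}}Z(\Omega)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition \ref{degree}]
Apply \eqref{MA} to $\orb_\lambda$ and the norm $\phi$, and keep only the open set where $M\in\Omega$. There $\phi\circ\mathcal L=\psi$, by Lemma \ref{cert}. Lemmas \ref{volume} and \ref{good} give
\[
\deg\orb_\lambda\ge Z(\Omega)\ge e^{-Cn^{3/2}}Z_n .
\]
Consider the subset of $\pc$ on which $\tr(X^r)^k=\sum_j(\lambda_j^r)^k$ for all $r\le d$ and $1\le k\le n$. Only finitely many joint spectra occur on it, so $\orb_\lambda$ is one of its irreducible components. By B\'ezout's inequality, $\deg\orb_\lambda\le(n!)^d\deg\pc$.
\end{proof}

\section{The limit on the principal component}

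In this section $d\ge d_0$, and $X$ is a random element of $\pc$.

\subsection{Products and eigenvalues}

\begin{proof}[Proof of Theorem \ref{thmA}(i)]
Let $f(X)=X^rX^s$, with derivative $J$, and let $\Sigma=JP_XJ^*$. This is a positive operator on $\mn$ of norm at most $4\|X\|^2$. Put $a=\E\|f(X)\|_F^2$. By Proposition \ref{stein}(a), $\E\tr\Sigma=2a$. Splitting according to whether $\|X\|\le3\sqrt n$, and using \eqref{bounds}, we get
\[
\E\tr\Sigma^2\le72na+O(1).
\]

The map from $\pc$ to $\mathfrak G_t$ multiplies volume by $\det(1+t\Sigma)$. So \eqref{area} and Proposition \ref{degree} give
\[
\E\Big[\det(1+t\Sigma)\,e^{-t\|f(X)\|_F^2}\Big]\le\frac{\deg\mathfrak G_t}{\deg\pc}\le e^{Cn^{3/2}} .
\]
By Jensen's inequality and $\log(1+x)\ge x-x^2/2$,
\[
Cn^{3/2}\ge t\,\E\tr\Sigma-\tfrac12t^2\,\E\tr\Sigma^2-ta\ge ta-36nt^2a-O(t^2).
\]
Taking $t=1/(72n)$ yields $a\le Cn^{5/2}$. The bound on the eigenvalues follows from Schur's inequality $\sum_j|\lambda_j^r|^4\le\|(X^r)^2\|_F^2$.
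\end{proof}

\subsection{Singular values}

Let $\Phi=\sum_r\big(X^r(X^r)^*-(X^r)^*X^r\big)$. This is the moment map for conjugation, so its law is governed by multiplicities of representations, as in \cite{Hec}.

\begin{proposition}\label{moment}
The eigenvalue distribution of $\Phi/n$ tends to $\upsilon$, weakly in probability.
\end{proposition}

\begin{proof}
Let $v\in\C^n$ be an independent standard complex Gaussian vector. Then $(X,v)$ is a random element of $V=\pc\times\C^n$, which has dimension $N+n$ and the same degree as $\pc$. By interlacing, it is enough to treat $\widetilde\Phi=\Phi+vv^*$.

Let $\chi_\xi$ and $d_\xi$ be the character and the dimension of the irreducible representation of $GL_n$ with highest weight $\xi\in\mathbb Z^n$. Let $\mu(k,\xi)$ be its multiplicity in the dual of the degree $k$ part of $\C[V]$. Put $s(\xi)=\frac12\sum|\xi_i|$. We claim that
\begin{equation}\label{mult}
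\mu(k,\xi)\le\binom{k+dn-1}{dn-1}\,d_\xi\,1_{k\ge s(\xi)} .
\end{equation}
Indeed, each coordinate function has a weight of $\ell^1$ norm at most $2$, which accounts for the last factor. The map $(\Lambda,A)\mapsto(A\Lambda A^{-1},A\sum_je_j)$, with $\Lambda$ a diagonal $d$-tuple, has dense image in $V$. It embeds $\C[V]$ equivariantly in $\C[\Lambda]\otimes\C[GL_n]$. Each irreducible representation occurs in $\C[GL_n]$ with multiplicity equal to its dimension. The functions counted by $\mu(k,\xi)$ have degree $\sum\xi_i$ in $v$, so they are homogeneous in $\Lambda$ of degree $k-\sum\xi_i\le k$. This proves \eqref{mult}.

Consider the measures
\[
\rho_h=h^{N+n}\sum_{k,\xi}e^{-hk}\mu(k,\xi)\,d_\xi\,\delta_{h\xi}
\]
on $\{\xi_1\ge\dots\ge\xi_n\}$. Fix $n$ and let $h\downarrow0$. By \eqref{mult} and Weyl's dimension formula, the integrals $\int e^{\beta s}d\rho_h$ stay bounded for each $\beta<1$. By the same two facts, every limit point $\rho$ has density at most
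\begin{equation}\label{dens}
\frac{\Delta(\xi)^2}{\varpi_n^2}\int_{s(\xi)}^\infty\frac{u^{dn-1}e^{-u}}{(dn-1)!}\,du
\ \le\ \frac{\Delta(\xi)^2}{\varpi_n^2}\,e^{-s(\xi)}\big(1+s(\xi)\big)^{dn}.
\end{equation}

Let $B$ be real and diagonal, with $\|B\|<\frac14$. The ratio $\chi_\xi(e^{-hB})/d_\xi$ is at most $e^{s(h\xi)/2}$. By the formulas of Weyl and Harish-Chandra, it tends to $\int_{\un}e^{-\tr(BU\diag(\xi')U^*)}dU$ as $h\to0$ and $h\xi\to\xi'$. Applying \eqref{char} to the operator $(X,v)\mapsto(X+[B,X],v+Bv)$, we get
\[
\iint e^{-\tr(BU\diag(\xi)U^*)}\,dU\,d\rho(\xi)=\deg\pc\cdot\E\,e^{-\tr B\widetilde\Phi}.
\]
Both sides are unitarily invariant in $B$. By uniqueness of Laplace transforms, $\rho/\deg\pc$ is the law of the ordered eigenvalues of $\widetilde\Phi$.

Now let $n\to\infty$. These eigenvalues satisfy $s(\xi)\le\|X\|_F^2+|v|^2$, which is at most $2n^2$ with probability tending to $1$. On $\{s\le 2n^2\}$, by \eqref{dens} and Proposition \ref{degree}, their law is at most $e^{Cn^{3/2}}$ times the probability measure defined by \eqref{Zn}. Under that measure, $\frac1n\sum\delta_{\xi_i/n}$ lies outside a given neighborhood of $\upsilon$ with probability at most $e^{-cn^2}$.
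\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}(ii) and (iii)]
Let $R_+=\sum_rX^r(X^r)^*$ and $R_-=\sum_r(X^r)^*X^r$. Let $\Phi_\pm$ be the positive and negative parts of $\Phi=R_+-R_-$. Put $D=R_+-\Phi_+=R_--\Phi_-$. Since $\Phi_+\Phi_-=0$ and all four matrices are positive,
\[
\|D\|_F^2=\tr\big((R_+-\Phi_+)(R_--\Phi_-)\big)\le\tr(R_+R_-)=\sum_{r,s}\|X^sX^r\|_F^2 .
\]
So $\E\|D\|_F^2\le Cn^{5/2}$. Part (iii) follows from Proposition \ref{moment} and the Hoffman--Wielandt inequality.

Let $E$ be the projection onto the range of $\Phi_+$. As $\upsilon$ is symmetric and has no atom, $\frac1n\operatorname{rank}E\to\frac12$ in probability. Finally,
\[
\sum_r\|X^r-EX^r(1-E)\|_F^2\le\tr\big((1-E)R_+\big)+\tr(ER_-)=\tr D\le\sqrt n\,\|D\|_F ,
\]
which gives (ii).
\end{proof}

\section{The whole commuting variety}

\subsection{Generic $d$-tuples}

\begin{lemma}\label{atoms}
Let $d\ge3$ and $\vartheta=1-\frac1{25d}$. Let $n_1\ge n_2\ge\cdots$ be the multiplicities of the distinct joint eigenvalues of a random element of $\com$. Almost surely, $\sum_{j>l}n_j\le\vartheta^{\,l}n$ for every $l$.
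\end{lemma}

\begin{proof}
Let $e(n)=\dim\com-n^2$. Consider the tuples that are similar to a direct sum of commuting tuples of sizes $n_1,n_2,\dots$ with pairwise disjoint joint spectra. Disjointness can always be arranged by small translations, and a given tuple has only finitely many such decompositions of $\C^n$. So these tuples form a set of dimension $n^2+\sum e(n_j)$. It follows that $e$ is superadditive, and that the multiplicities almost surely satisfy $\sum e(n_j)=e(n)$.

Next we show that $e(4a)\ge a^2$, by a count like Guralnick's \cite{Gur}. It suffices to take $d=3$. Flags $F_1\subset F_2\subset\C^{4a}$ of dimensions $a$ and $3a$ depend on $5a^2$ parameters. For a given flag, the strictly block upper triangular triples depend on $15a^2$ parameters, and commutativity imposes $3a^2$ equations. The triple determines the flag on the open set where the ranges of the $X^r$ span $F_2$ and those of the $X^rX^s$ span $F_1$. This set contains the commuting triple $(E_{12}+E_{24},E_{34},0)\otimes1_a$, where the $E_{ij}$ are the $4$-by-$4$ matrix units. So $\dim\mathfrak C^3_{4a}\ge17a^2$.

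As $e(1)\ge2$, superadditivity now gives $e(k)\ge\max(2k,\lfloor k/4\rfloor^2)\ge k^2/25$. Trivially $e(k)\le dk^2$. Let $N_l=\sum_{j\ge l}n_j$. Since $e(N_l)+\sum_{j<l}e(n_j)\le e(n)=\sum_je(n_j)$, we get
\[
N_l^2/25\le e(N_l)\le\sum_{j\ge l}e(n_j)\le d\,n_lN_l .
\]
Hence $N_{l+1}=N_l-n_l\le\vartheta N_l$.
\end{proof}

\subsection{Density of eigenvalues}

The next lemma is a version, for positive measures, of Beurling's uniqueness theorem for series $\sum a_j/(z-z_j)$ with geometrically decaying coefficients \cite{Beu}. We include a proof.

\begin{lemma}\label{beur}
Let $\nu$ be a compactly supported probability measure on $\C$ with $\int z^kd\nu=0$ for all $k\ge1$. Suppose that $\vartheta<1$, and that for each $l$ some set $A_l$ of at most $l$ points has $\nu(A_l)\ge1-\vartheta^l$. Then $\nu=\delta_0$.
\end{lemma}

\begin{proof}
Choose $\tau>0$ with $\vartheta e^{\pi^2/(4\tau)}<1$. If $\nu\ne\delta_0$, we may dilate it so that it is supported in $\mathbb D$ and $\nu\{|z|<\tanh\tau\}<1$. We may assume that $A_l$ lies in the support.

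Let $b$ be the Blaschke product with zero set $A_l\cup\{0\}$, and write the moduli of its zeros as $\tanh t_j$. On the circle $|z|=\tanh t$ we have $|b(z)|\ge\prod_j\tanh|t-t_j|$. Since $\int_\R\log\coth|t|\,dt=\pi^2/4$, there is a $t\in(0,\tau)$ such that $|b|\ge e^{-\pi^2(l+1)/(4\tau)}$ on this circle. Put
\[
g(w)=\frac1{2\pi i}\int_{|z|=\tanh t}\frac{1-b(w)/b(z)}{z-w}\,dz .
\]
This is holomorphic near $\overline{\mathbb D}$. It equals $1$ at the zeros of $b$ inside the circle and $0$ at the other zeros. Estimating on $|w|=1$ shows that $|g|\le C_\tau e^{\pi^2l/(4\tau)}$ on $\mathbb D$. Thus
\[
1=g(0)=\Big|\int g\,d\nu\Big|\le\nu\{|z|<\tanh\tau\}+C_\tau\big(\vartheta e^{\pi^2/(4\tau)}\big)^l .
\]
Letting $l\to\infty$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Let $\nu_n$ be the eigenvalue distribution of $X^r/\sqrt n$. By \eqref{bounds}, every subsequence has a further subsequence along which, almost surely, $\nu_n$ is eventually supported in $\{|z|\le3\}$ and $\int z^kd\nu_n\to0$ for all $k\ge1$. By Lemma \ref{atoms}, each $\nu_n$ has sets $A_l$ as in Lemma \ref{beur}, and this property passes to weak limits. So every limit point is $\delta_0$. This holds for each $r$, which proves the theorem.
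\end{proof}

\section{Von Neumann's inequality}

\begin{lemma}\label{small}
Let $X$ be a random element of a cone $V\subset\C^p$, and let $\ell:\C^p\to\C^k$ be linear, with $k\le\dim V$. Then
\[
\E\big[\det(\ell P_X\ell^*)\,1_{|\ell X|\le s}\big]\le s^{2k}/k!\,.
\]
\end{lemma}

\begin{proof}
The determinant is the real Jacobian of $\ell|_V$. Almost every fiber of $\ell|_V$ is empty or has pure codimension $k$ in $V$, and it has degree at most $\deg V$. Apply the coarea formula, and use \eqref{area} on the fibers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
Let $T=X/\|X\|$. We shall find $\varepsilon>0$, depending only on $d$, such that with probability tending to $1$ we have $w(T^r)\le\theta:=1-\varepsilon^2/2$ for all $r$. This suffices. The coefficients of $f$ are bounded by its supremum on $\mathbb D^d$, so Berger's inequality gives the theorem with $C_d=(2/(1-\theta))^d$.

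Both cones have dimension at least $n^2$, and $\|X\|^2\ge\|X\|_F^2/(dn)$. So by \eqref{bounds} we may assume that $\|X\|\le3\sqrt n$, and that $|\tr(T^r)^j|\le n/30$ for $1\le j\le15$ and all $r$. For $|\zeta|=1$, the Fej\'er sum
\[
F=1+2\re\sum_{j=1}^{15}\Big(1-\frac j{16}\Big)(\bar\zeta T^r)^j
\]
is positive, because $T^r$ is a contraction, and $\tr F\le2n$. If a unit vector $y$ has $|(T^r-\zeta)y|\le\frac1{11}$, then $|(\bar\zeta T^r)^jy-y|\le\frac j{11}$, so $\langle Fy,y\rangle\ge16-\frac{85}{11}>8$. Hence $T^r-\zeta$ has at least $3n/4$ singular values greater than $\frac1{11}$.

Fix an $\varepsilon$-net in the unit sphere of $\C^n$ with at most $(3/\varepsilon)^{2n}$ points. Suppose that $w(T^r)>\theta$. Then there are a unimodular $\zeta$ and a point $u$ of the net such that $T'=T^r-\zeta$ satisfies $|T'u|\le3\varepsilon$ and $|T'^*u|\le3\varepsilon$. Define a linear map, depending only on $u$ and $r$, by
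\[
\ell(Y)=\big((1-uu^*)Y^ru,\ u^*Y^r(1-uu^*)\big)\in\C^{2n-2},\qquad Y\in\mn^d .
\]
Then $|\ell X|\le13\varepsilon\sqrt n$.

Let $W=au^*+ub^*$ with $a,b\perp u$. The cone is invariant under similarity, so $Y=([W,T^s])_{s=1}^d$ is tangent to it at $X$. We have $\|Y\|_F\le2\sqrt d\,\|W\|_F$ and
\[
\big|\ell(Y)-(-T'a,\ b^*T')\big|\le9\varepsilon\|W\|_F .
\]
Take $\varepsilon<1/200$. By the bound on the singular values, $|\ell(Y)|\ge\|W\|_F/22$ for all $W$ in a subspace of dimension $k=2\lceil3n/4\rceil-2$. So $\ell P_X\ell^*$ has $k$ eigenvalues that are at least $c^2$, where $c=1/(44\sqrt d)$. Its principal $k$-by-$k$ minors therefore add up to at least $c^{2k}$.

There are at most $4^n$ such minors. Apply Lemma \ref{small} to each of them, and sum over $u$ and $r$. The probability that some $w(T^r)$ exceeds $\theta$ is at most
\[
o(1)+d\Big(\frac3\varepsilon\Big)^{2n}4^nc^{-2k}\,\frac{(169\,\varepsilon^2n)^k}{k!}\ \le\ o(1)+C^n\varepsilon^{\,n-4},
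\]
where $C$ depends only on $d$. This tends to $0$ if $\varepsilon$ is small enough.
\end{proof}

\section{Notation}

\begin{tabular}{ll}
$\com$, $\pc$ & commuting $d$-tuples, and the principal component\\
$\orb$, $\orb_\lambda$ & systems of idempotents, and tuples with eigenvalues $\lambda$\\
$m$, $N$ & $\dim\orb=n^2-n$, and $\dim\pc=m+dn$\\
$\her$, $\her_0$ & Hermitian matrices, and those with zero diagonal\\
$P_x$ & orthogonal projection onto the tangent space at $x$\\
$\psi$, $\phi$ & the sum of trace norms, and its quotient norm\\
$Z_n$, $Z(\Omega)$ & the integrals in \eqref{Zn} and Lemma \ref{volume}\\
$\upsilon$ & the Ullman distribution on $[-2\pi,2\pi]$
\end{tabular}

\end{document}
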